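# THE SAMPLE SIZE OF MODEL-FREE VARIABLE SELECTION UNDER AN EIGENVALUE BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how many observations $n$ are needed to locate a fixed number $q$ of relevant predictors among $p$, when $p$ grows faster than any power of $n$. We assume only that the standardized predictors have a covariance matrix with bounded largest eigenvalue, so the irrelevant predictors may depend strongly on the relevant ones. We give a necessary and sufficient condition for sure screening to be possible under all such designs. When it holds, $p$ may be exponential in $n$. One procedure, which knows only an upper bound on $q$, attains the minimax sample size within a factor $q$, and with the exact constant when $q=1$. For weak signals, modelled by bounded local alternatives, we obtain the exact threshold for every $q$, provided the relevant predictors cannot be split into uncorrelated groups. The upper bounds for screening do not use the linearity condition of inverse regression, and the lower bounds remain true under it. With linearity, coverage, bounded fourth moments and a lower eigenvalue bound, the same bounds govern exact selection.

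*Key words and phrases:* Coverage condition, diverging number of predictors, linearity condition, sharp threshold, sufficient dimension reduction, sure screening.

## 1. Introduction

A main attraction of sufficient dimension reduction is that it can identify the important predictors of a response before any regression model is chosen. Let $Y$ be the response and $X\in\mathbb R^p$ the predictor vector. The goal is to find a small set $A$ with $Y\perp\!\!\!\perp X\mid X_A$. Wu and Li (2011) did so by penalized least squares regression of transformations of $Y$, a formulation that includes sliced inverse regression (Li (1991)). They took $q=|A|$ fixed and assumed the linearity and coverage conditions, moment bounds, and a well-conditioned covariance matrix. They proved selection consistency for $p=o(n^{1/4})$, and left the case $p>n$ open. In this article we ask how large $p$ can be for any method under assumptions of this kind, and which of the assumptions matter.

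Later work on inverse regression allows $p\gg n$; see Jiang and Liu (2014), Yu, Dong, and Zhu (2016), Lin, Zhao, and Liu (2018), and Tan, Shi, and Yu (2020). These papers give sufficient conditions or rates, using linearity, a form of coverage, and light tails. Marginal screening (Fan and Lv (2008), Li, Zhong, and Zhu (2012)) needs a marginal signal in each relevant predictor. Comminges and Dalalyan (2012) found the order of the sample size in nonparametric regression with a known design density. Gao and Aragam (2025) did so for Gaussian linear models with dependent predictors, and Beretta, Harms, and Koch (2025) for Boolean functions. Exact constants, given by mutual informations, are available when the regression model is known and the predictors are independent (Malyutov (1978), Aksoylar, Atia, and Saligrama (2017), Scarlett and Cevher (2017)).

Those constants do not apply under the assumptions of inverse regression. A relevant predictor multiplied by an independent random sign is compatible with both the linearity condition and the eigenvalue bound, and a design may contain exponentially many such copies. To our knowledge, neither the threshold nor the exact condition for screening was known for this class of designs.

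Our results for screening assume only standardization and a bound on the largest eigenvalue. Let $M$ be the conditional law of $Y$ given $X_A$. We show that sure screening is possible under all designs if and only if
$$E(X_S\mid X_{A\setminus S},M)\neq0\ \text{ with positive probability, for every nonempty } S\subseteq A. \tag{1.1}$$
This is weaker than coverage, and can hold when the first two inverse moments are constant. We then introduce an information quantity that determines the minimax sample size within a factor $q$, and exactly when $q=1$.

For a weak signal of size $\theta$ with bounded score $\psi$, and relevant predictors that are connected by correlations, the threshold is exactly
$$n=\frac{2\log p}{\theta^2J},\qquad J=\inf_{Z:\ E(X_A\mid Z)=0}\ \int E\,\mathrm{Var}\{\psi(X_A,y)\mid Z\}\,dP_0(y),$$
where $P_0$ is the law of $Y$ without signal. Assuming linearity does not lower this threshold. We use linearity only to pass from a short list to exact selection.

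The procedure reads the observations one at a time and keeps weights on candidate sets of predictors. At each step it compares every candidate with the weighted histogram of all candidates in that observation. While the weights are spread out, the eigenvalue bound forces this histogram to have mean near zero, and the true candidate then gains weight at a rate that we can compute.

Several ingredients are borrowed. Multiplicative weights go back to Littlestone and Warmuth (1994). Duality between growth rates and divergences is central in Grünwald, de Heide, and Koolen (2024), and our weak-signal argument uses the idea of calibration (Foster and Vohra (1998)). Minimizing information over a conditioning variable recalls the intrinsic information of Maurer and Wolf (1999). Fan and Song (2010) used the largest eigenvalue to bound the length of a screening list, and Guruswami and Mosheiff (2022) derived list decoding from small pairwise correlations. Searching along a correlation graph follows Jin, Zhang, and Zhang (2014).

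Section 2 treats screening. Section 3 treats exact selection and the lower bounds. Section 4 gives examples, and Section 5 states what remains open. The conditions and the longer proofs are in the Appendices.

## 2. Predictor Screening

### 2.1. Information in the presence of decoys

We observe $n$ independent copies of $(Y,X)$, called rows. Conditions (i)–(iii) of Appendix A are assumed throughout. They say that the predictors are standardized, that $\Sigma=\mathrm{Cov}(X)$ has largest eigenvalue at most $\bar c$, that $Y\perp\!\!\!\perp X\mid X_A$, and that $\log p/\log n\to\infty$. We write $X_0=Y$ and consider two settings.

* **Fixed signal.** The law of $(Y,X_A)$ is arbitrary and does not depend on $n$.
* **Weak signal.** The law of $X_A$ is fixed. Given $X_A=x$, the response has density $1+\theta\psi(x,y)$ with respect to a fixed law $P_0$. Here $\psi$ is bounded, $\int\psi(x,y)\,dP_0(y)=0$, and $\theta=\theta_n\downarrow0$.

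A *design* is any sequence of laws of $(Y,X)$ that satisfies these conditions and has the given law of $(Y,X_A)$, with $A$ in any position. A *screening rule* returns a set $L$ of predictors whose size has a deterministic bound of the form $p^{o(1)}$. It is *sure* if $P(A\subseteq L)\to1$.

Let $S\subseteq A$ have $s\ge1$ elements. An *$\eta$-decoy* for $S$ is a random probability measure $\nu$ on $\mathbb R^s$, defined jointly with $(Y,X_A)$, such that
$$Y\perp\!\!\!\perp\nu\mid X_A,\qquad E\Big(\int x_j\,d\nu\Big)^2\le\eta,\qquad E\int x_j^2\,d\nu\le1\quad(j\le s).$$
A *decoy* is a $0$-decoy. Conditionally independent draws from a decoy are uncorrelated with one another and with $X_A$, so they can serve as irrelevant predictors. For $T\subseteq\{0\}\cup(A\setminus S)$, put
$$G(S\mid T)=\inf_{\text{decoys }\nu}E\,\mathrm{KL}\{\mathcal L(X_S\mid X_T,\nu)\,\|\,\nu\}, \tag{2.1}$$
where $\mathcal L$ denotes a law and KL is the Kullback–Leibler divergence. We write $G(S)$ when $T=\{0\}\cup(A\setminus S)$.

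**Lemma 1.** *Fix the law of $(Y,X_A)$. If $\nu_k$ are $\eta_k$-decoys and $\eta_k\to0$, then along a subsequence $(Y,X_A,\nu_k)$ converges in law to $(Y,X_A,\nu)$, where $\nu$ is a decoy. The infimum in (2.1) is attained.*

The proof is in Appendix B.

**Lemma 2.** *$G(S)=0$ if and only if $E(X_S\mid X_{A\setminus S},M)=0$ almost surely.*

**Proof of Lemma 2.** Write $U=X_S$ and $V=X_{A\setminus S}$. If $G(S)=0$, some decoy has $\mathcal L(U\mid Y,V,\nu)=\nu$. Then $E(U\mid V,\nu)=0$ and $Y\perp\!\!\!\perp U\mid(V,\nu)$. Hence $\mathcal L(Y\mid V,\nu)=\mathcal L(Y\mid X_A,\nu)=M$. So $M$ is a function of $(V,\nu)$, and $E(U\mid V,M)=0$.

Conversely, if this conditional mean vanishes, then $\nu=\mathcal L(U\mid V,M)$ is a decoy. Since $Y\perp\!\!\!\perp X_A\mid M$, we have $\mathcal L(U\mid Y,V,\nu)=\nu$. ∎

**Remark 1.** For every $j\in S$,
$$\tfrac14\{E|E(X_j\mid X_T)|\}^2\le G(S\mid T)\le\min\{\log2,\ I(X_S;X_T)\}. \tag{2.2}$$
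For the upper bounds, take $\nu=(\delta_{X_S}+\delta_{-X_S})/2$ and $\nu=\mathcal L(X_S)$. For the lower bound, use
$$\mathrm{KL}(\mu\|\nu)\ge\int g\,d\mu-\log\int e^g\,d\nu \tag{2.3}$$
with the function $g=\log(1+z+z^2/2)$ of Catoni (2012) and $z=t\,x_j\,\mathrm{sign}\,E(X_j\mid X_T)$. Since $g\ge z-z^2/2$, this gives $G(S\mid T)\ge tE|E(X_j\mid X_T)|-t^2$ for all $t$.

For weak signals, the corresponding quantity is
$$J(S)=\inf_Z\int E\,\mathrm{Var}\{\psi(X_A,y)\mid X_{A\setminus S},Z\}\,dP_0(y). \tag{2.4}$$
The infimum is over random elements $Z$, defined jointly with $X_A$, such that $E(X_S\mid X_{A\setminus S},Z)=0$. It is $+\infty$ if there are none. Note that $J(A)<\infty$.

Join two relevant predictors when they are correlated, and call the connected components *blocks*. Let $\mathcal B$ be the family of nonempty unions of blocks, and let $r(S)$ count the blocks in $S\in\mathcal B$. Let $\kappa$ be the minimum of $G(\{j\}\mid\{k\})$ over correlated pairs $j\ne k$ in $A$, with $\kappa=\infty$ if there are none. It depends only on the law of $X_A$, and it is positive by (2.2).

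### 2.2. Screening algorithm

**Tables.** At level $m$, let $[x]$ be the result of rounding each coordinate of $x$ to the nearest point of $m^{-1}\mathbb Z\cap[-m,m]$. Let $K$ be the number of grid points in $\mathbb R^s$. The *profile* of a probability measure $\nu$ on $\mathbb R^s$ is the vector
$$c_\nu(u)=\frac{\lfloor mK\,\nu\{x:[x]=u\}\rfloor+1}{mK},$$
indexed by grid points $u$. It takes finitely many values, dominates the rounded measure, and has total mass at most $1+1/m$.

A *table* of level $m$ is a real function $g(x,w,\nu)$ that depends only on $([x],[w],c_\nu)$. Write $\|g\|$ for its maximum absolute value, and put
$$\Lambda_g(x,w,\nu)=g(x,w,\nu)-\log\int e^{g(x',w,\nu)}\,d\nu(x').$$
Then $|\Lambda_g|\le2\|g\|$ and $|\Lambda_g-\Lambda_{g'}|\le2\|g-g'\|$.

Let $D=\exp\{(\log n\log p)^{1/2}\}$. This exceeds every power of $n$ and is $p^{o(1)}$. For given dimensions of $x$ and $w$, consider the tables of level $m$ with values in $n^{-2}\mathbb Z\cap[-\log n,\log n]$. The *dictionary* contains these tables for every $m$ at which they number at most $D$. It has at most $D^2$ members, and every fixed level is eventually included.

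**Runs.** A *run* takes a family $\mathcal F$ of $s$-tuples of predictors, a tuple $T$ of indices called the anchor, a table $g$, and some rows. It starts with the uniform distribution $\pi$ on $\mathcal F$ and an empty list. The *load* of predictor $j$ is the $\pi$-probability of the tuples containing $j$. For each row, the run does the following.

1. While some predictor has load above $n^{-1/2}$, list it, delete the tuples containing it, and renormalize $\pi$. End the run if $n^2$ predictors have been listed or no tuple remains.
2. Read the row and form $\nu=\sum_a\pi(a)\delta_{X_a}$. Multiply each $\pi(a)$ by $\exp\Lambda_g(X_a,X_T,\nu)$. This preserves the total mass.

**The rule.** Let $\bar q\ge q$ be a known constant. Perform two steps for each $n_0=1,\dots,n-1$, and let $L$ be the union of the resulting lists.

*Step 1, on the first $n_0$ rows.* For each predictor $j$, make runs with $\mathcal F$ the set of all single predictors, with anchor $j$, and with every table in the dictionary. Draw an arrow from $j$ to each listed predictor. The *ball* of $j$ consists of $j$ and all predictors reachable by at most $\bar q$ arrows. Let $\mathcal F_{r,s}$ be the family of $s$-tuples contained in a union of $r$ balls.

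*Step 2, on the other rows.* Start with an empty list and repeat the following $\bar q$ times. Make runs for all $\mathcal F_{r,s}$ with $r\le s\le\bar q$, all tables in the dictionary, and all anchors made of $Y$ and at most $\bar q$ predictors on the current list. Add the ball of every predictor listed by these runs.

All balls and lists have size $D^{O(1)}$. Thus $L$ is a screening rule, and
$$\log|\mathcal F_{r,s}|\le\{r+o(1)\}\log p. \tag{2.5}$$
The rule takes $p^{\max(2,\bar q)+o(1)}$ operations. It uses neither the law of the data nor $\bar c$.

### 2.3. Asymptotic properties

The first lemma provides a single table that works against all approximate decoys. Its proof is in Appendix B.

**Lemma 3.** *(a) For a fixed signal and $\gamma<G(S\mid T)$, there are a table $g$ and $\eta>0$ such that $E\Lambda_g(X_S,X_T,\nu)\ge\gamma$ for every $\eta$-decoy.*

*(b) For a weak signal, $T=\{0\}\cup(A\setminus S)$ and $\gamma<J(S)/2$, there are $\eta>0$ and tables $g_n$ of one fixed level, with $\|g_n\|=O(\theta)$, such that $E\Lambda_{g_n}(X_S,X_T,\nu)\ge\gamma\theta^2$ for every $\eta$-decoy and all large $n$.*

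**Lemma 4.** *Consider a run on $n_1\le n$ rows, with a nonrandom family $\mathcal F$ that contains $S\subseteq A$ and an anchor $T\subseteq\{0\}\cup(A\setminus S)$. Suppose that $E\Lambda_g(X_S,X_T,\nu)\ge\gamma$ for every $\bar cn^{-1/2}$-decoy, that $n_1\gamma>\log|\mathcal F|$, and that $\log|\mathcal F|+2n\|g\|<n^{3/2}$. Then*
$$P(\text{no member of } S\text{ is listed})\le\exp\Big\{-\frac{(n_1\gamma-\log|\mathcal F|)^2}{8n_1\|g\|^2}\Big\}.$$

**Proof of Lemma 4.** Condition on the rows before row $i$, and suppose that the run reads row $i$. Then $\pi$ is determined, and its $k$-th marginal $\pi_k$ gives mass at most $n^{-1/2}$ to each predictor. Therefore
$$E\Big(\int x_k\,d\nu\Big)^2=\pi_k^\top\Sigma\pi_k\le\bar cn^{-1/2},\qquad E\int x_k^2\,d\nu=1.$$
Also $\nu$ is a function of the predictors in row $i$, so $Y\perp\!\!\!\perp\nu\mid X_A$. Hence $\nu$ is a $\bar cn^{-1/2}$-decoy, and $\xi_i=\Lambda_g(X_S,X_T,\nu)$ has conditional mean at least $\gamma$. Put $\xi_i=\gamma$ after the run has ended.

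Suppose that no member of $S$ is listed. Each deletion raises $\log\pi(S)$ by at least $n^{-1/2}$. After $i$ rows and $k$ deletions,
$$0\ge\log\pi(S)\ge-\log|\mathcal F|+\xi_1+\dots+\xi_i+kn^{-1/2}.$$
This forces $k<n^2$, so the run reads every row and $\sum_{i\le n_1}\xi_i\le\log|\mathcal F|$. Since $|\xi_i|\le2\|g\|$, the Azuma–Hoeffding inequality gives the bound. ∎

**Theorem 1.** *Under Conditions (i)–(iii), the rule of Section 2.2 is sure under every design in each of the following cases.*

*(a) The signal is fixed, and*
$$\liminf\frac n{\log p}>\min\Big\{\max_{\emptyset\ne S\subseteq A}\frac{|S|}{G(S)},\ \ \frac1\kappa+\max_{S\in\mathcal B}\frac{r(S)}{G(S)}\Big\}.$$

*(b) The signal is weak, and*
$$\liminf\frac{n\theta^2}{2\log p}>\max_{S\in\mathcal B}\frac{r(S)}{J(S)}.$$

**Proof of Theorem 1.** In both cases $\log p=O(n)$. Rounding the tables of Lemma 3 into the dictionary changes $\Lambda_g$ by $O(n^{-2})$. This is negligible, since $n\theta^2\to\infty$ in (b).

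Consider the second bound in (a). Take $n_0=\lceil\alpha n\rceil$, with $\alpha\in(0,1)$ chosen so that
$$\liminf\frac{n_0}{\log p}>\frac1\kappa,\qquad\liminf\frac{n-n_0}{\log p}>\max_{S\in\mathcal B}\frac{r(S)}{G(S)}.$$
By Lemmas 3(a) and 4, with probability tending to one Step 1 draws arrows both ways between every correlated pair in $A$. Each block then lies in the ball of each of its members, and each $S\in\mathcal B$ belongs to $\mathcal F_{r(S),|S|}$.

Condition on the first $n_0$ rows. For $S\in\mathcal B$, consider the run on $\mathcal F_{r(S),|S|}$ with anchor $\{0\}\cup(A\setminus S)$ and the table from Lemma 3(a). By (2.5) and Lemma 4, it lists a member of $S$ with probability tending to one. This holds simultaneously for the finitely many $S$. On that event, each round of Step 2 captures a further block until $A$ is on the list.

The first bound in (a) follows in the same way with $n_0=1$. Here we treat each relevant predictor as a separate block, and use that $\mathcal F_{s,s}$ contains all $s$-tuples.

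In (b) we have $\log p=o(n)$. Take $n_0=\lceil(n\log p)^{1/2}\rceil$, so that $\log p\ll n_0\ll n$. Step 1 does not involve $Y$ and succeeds as before. In Step 2 use Lemma 3(b). The exponent in Lemma 4 is then at least a positive multiple of $n\theta^2$, and the argument is unchanged. ∎

**Remark 2.** With a single block, (b) and the second bound in (a) use only $r=1$. The rule restricted to $r=1$ takes $p^{2+o(1)}$ operations for every $q$.

## 3. Variable Selection

### 3.1. Selection via response transformations

We now add Conditions (iv)–(vi): a lower eigenvalue bound, fourth moments, linearity and coverage. Let $f=(f_1,\dots,f_h)^\top$ be the response transformations, $\Gamma=E\{Xf(Y)^\top\}$, and $B_0=\Sigma^{-1}\Gamma$. Linearity gives $\Gamma=\Sigma B(B^\top\Sigma B)^{-1}B^\top\Gamma$, so the rows of $B_0$ outside $A$ vanish; compare Wu and Li (2011, Lemma 2). By coverage, its rows in $A$ do not vanish.

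Put $\omega=\log p/\log n$. Set aside $n'=\lceil n\omega^{-1/4}\rceil$ rows and compute $L$ from the others. Split the reserved rows into $b=\lceil32\log\{n(|L|+1)\}\rceil$ groups of equal size, discarding any remainder. Estimate each entry of $\Sigma$ and $\Gamma$ indexed by $L$ by the median of its $b$ group means.

In the manner of Candès and Tao (2007), let $\hat B$ minimize the largest absolute entry of $\hat\Gamma-\hat\Sigma\hat B$ among matrices with at most $\bar q$ nonzero rows. Let $\hat A$ index the rows of $\hat B$ whose norm exceeds
$$\lambda=(\log p/n)^{1/2}\omega^{-1/16}.$$

**Theorem 2.** *Under Conditions (i)–(vi), in either case of Theorem 1, $P(\hat A=A)\to1$. For a fixed signal, the least squares coefficient $\hat\beta_k$ of $f_k(Y)$ on $X_{\hat A}$, computed from all rows, satisfies*
$$\sqrt n(\hat\beta_k-\beta_k)\to N\{0,\ \Sigma_A^{-1}E(e_k^2X_AX_A^\top)\Sigma_A^{-1}\}$$
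*in law. Here $\Sigma_A=\mathrm{Cov}(X_A)$, $\beta_k=\Sigma_A^{-1}E\{X_Af_k(Y)\}$, and $e_k=f_k(Y)-X_A^\top\beta_k$.*

**Proof of Theorem 2.** Since $n'=o(n)$, Theorem 1 gives $P(A\subseteq L)\to1$. Condition on such an $L$. We have $b=O(\omega^{-1/2}\log p)$, so $\varepsilon=(b/n')^{1/2}=o(\lambda)$, and $\lambda\to0$.

The summands have uniformly bounded variances. By Chebyshev's inequality, for a constant $C$, each group mean is within $C\varepsilon$ of its expectation with probability at least $3/4$. By Hoeffding's inequality, the median fails to be so with probability at most $e^{-b/8}$. A union bound shows that all estimated entries have error at most $C\varepsilon$, with probability tending to one.

On that event $B_0$ has objective value $O(\varepsilon)$, so $\hat\Sigma(\hat B-B_0)$ has entries $O(\varepsilon)$. The matrix $\hat B-B_0$ has at most $2\bar q$ nonzero rows, and the corresponding principal submatrix of $\hat\Sigma$ has eigenvalues bounded away from zero. Thus $\|\hat B-B_0\|=O(\varepsilon)=o(\lambda)$.

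The nonzero rows of $B_0$ are constant for a fixed signal, and are fixed nonzero multiples of $\theta$ for a weak one. In both cases their norms are of larger order than $\lambda$, so $\hat A=A$. The last assertion is then the central limit theorem for least squares in fixed dimension. ∎

### 3.2. Lower bounds and sharp thresholds

**Theorem 3.** *Assume Condition (iii). Suppose that the signal is fixed and*
$$\limsup\frac n{\log p}<\max_{\emptyset\ne S\subseteq A}\frac1{G(S)},$$
*or that the signal is weak and*
$$\limsup\frac{n\theta^2}{2\log p}<\max_{S\in\mathcal B}\frac1{J(S)}.$$
*Then for every screening rule, even one that knows the law of $(Y,X_A)$, there is a design with $\bar c=q$ under which $P(A\subseteq L)\to0$. This design satisfies each of Conditions (iv)–(vi) that holds for $(Y,X_A)$ alone.*

The proof is in Appendix B. A selector can be made into a screening rule by discarding any output with more than $q$ elements, so the theorem also rules out exact selection.

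**Corollary 1.** *Let the signal be fixed, and assume Conditions (i)–(iii). If (1.1) holds, there is $c>0$, depending only on the law of $(Y,X_A)$, such that our rule is sure under every design when $p\le e^{cn}$. If (1.1) fails, then for every $n$ and every rule with $|L|\le\ell$, some design has $P(A\subseteq L)\le q\ell/(p-q)$.*

**Proof of Corollary 1.** The first part follows from Lemma 2 and Theorem 1(a). For the second, use the decoy $\mathcal L(X_S\mid X_{A\setminus S},M)$ in the construction for Theorem 3. The likelihood ratios there equal one, so (B.2) applies with $t=1$. ∎

**Corollary 2.** *Assume Conditions (i)–(iii), and let*

*(a) $\rho_n=nG(A)/\log p$, for a fixed signal with $q=1$ and $G(A)>0$; or*

*(b) $\rho_n=n\theta^2J(A)/(2\log p)$, for a weak signal with any $q$, a single block, and $J(A)>0$.*

*If $\liminf\rho_n>1$, our rule is sure under every design. If $\limsup\rho_n<1$, every rule fails with probability tending to one under some design. If $(Y,X_A)$ satisfies Conditions (iv)–(vi), the same threshold holds for exact selection over the designs that satisfy Conditions (i)–(vi).*

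This is immediate from Theorems 1–3. For a fixed signal with a single block, those theorems place the critical value of $n/\log p$ between $1/G(A)$ and $1/G(A)+1/\kappa$. The width of this interval does not depend on the regression.

**Remark 3.** Coverage implies (1.1). Indeed, if (1.1) fails for $S$, then $X_S$ is uncorrelated with $X_{A\setminus S}$ and with $f(Y)$, so its least squares coefficients vanish. Under the conditions of Wu and Li (2011), exact selection with the oracle property is therefore possible for $p$ exponential in $n$. By (2.2) and Theorem 3, it cannot be guaranteed when $p\ge(2+\epsilon)^n$, however strong the signal.

## 4. Examples

We first compare $J(A)$ with the information used by sliced inverse regression. Suppose that $\Sigma_A$ is invertible, and put
$$\mu(y)=E\{X_A\psi(X_A,y)\},\qquad J_1=\int\mu^\top\Sigma_A^{-1}\mu\,dP_0,\qquad J_2=\int\mathrm{Var}\,\psi(X_A,y)\,dP_0(y).$$
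Up to $o(\theta^2)$, the sum of the eigenvalues of sliced inverse regression is $\theta^2J_1$, and the mutual information $I(X_A;Y)$ is $\theta^2J_2/2$. Let
$$R=\psi(X_A,\cdot)-\mu(\cdot)^\top\Sigma_A^{-1}X_A$$
be the nonlinear part of the score, a random element of $L^2(P_0)$.

**Proposition 1.** *$J_1\le J(A)\le J_2$. Moreover, $J(A)=J_1$ if and only if $E(X_A\mid R)=0$.*

**Proof of Proposition 1.** A constant $Z$ gives the upper bound. If $E(X_A\mid Z)=0$, then $R-E(R\mid Z)$ is uncorrelated with $X_A$. Hence
$$J(A)=J_1+\inf_ZE\|R-E(R\mid Z)\|^2.$$
If $E(X_A\mid R)=0$, take $Z=R$. Conversely, let $F$ be bounded and $1$-Lipschitz. For every admissible $Z$ and $j\in A$,
$$|E\{X_jF(R)\}|=\big|E\big[X_j\{F(R)-F(E(R\mid Z))\}\big]\big|\le\{E\|R-E(R\mid Z)\|^2\}^{1/2}.$$
If the infimum is zero, the left side vanishes for all such $F$, so $E(X_A\mid R)=0$. ∎

In the examples, $Y=\pm1$ and $P_0$ is uniform.

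**Example 4.1.** Let $q=1$, let $X_1$ be uniform on $[-\sqrt3,\sqrt3]$, and let $\psi=y\{ax+b(x^2-1)\}$ with $a\ne0$. The nonlinear part is even in $x$, so $J(A)=J_1=a^2$, while $J_2=a^2+4b^2/5$. In the worst case the quadratic term is of no use to any method. The sample size exceeds the mutual information benchmark by the factor $1+4b^2/(5a^2)$, which can be arbitrarily large.

**Example 4.2.** Let $q=1$, $X_1\sim N(0,1)$, and $P(Y=y\mid X_1)=\{1+\theta y\phi(X_1)\}/2$, where $0<\theta\le1$ and
$$\phi(x)=(x^3-\tfrac32x)e^{-x^2/2}.$$
Then $E(X_1\mid Y)=0$ and $E(X_1^2\mid Y)=1$, so the first two inverse moments carry no signal. However, $\{x:\phi(x)>0.6\}$ is a nonempty open subset of $(0,\infty)$, so $E\{X_1\mid\phi(X_1)\}$ does not vanish. Thus (1.1) holds for fixed $\theta$, and $J(A)>J_1=0$ for a weak signal.

**Example 4.3.** Let the relevant predictors be independent and bounded, and let $\psi=y\sum_{j\in A}a_jx_j$ with all $a_j\ne0$. Then $J(S)=\sum_{j\in S}a_j^2$ and $r(S)=|S|$. Theorems 1(b) and 3 match although there are $q$ blocks, and the threshold is $n\theta^2\min_ja_j^2=2\log p$.

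## 5. Discussion

Condition (1.1) settles, for every fixed signal, whether sure screening is possible under an eigenvalue bound. We have not determined the exact constant in every case. For fixed signals with $q>1$ our bounds can differ by a factor of up to $q$, and for weak signals by a factor of up to the number of blocks. The gap arises because the upper bound allows $p^{r(S)}$ competing tuples, while the lower bound constructs only about $p$.

We have also kept $q$ fixed and, for weak signals, taken the score to be bounded. The screening rule is meant to establish what is attainable; its dictionary is too large for routine use, and we make no claim about small samples. It would be useful to have a practical rule that attains $J(A)$ when it exceeds $J_1$.

## Appendix A: Technical Conditions

All constants are independent of $n$.

(i) $EX_j=0$ and $EX_j^2=1$ for all $j$, and $\lambda_{\max}(\Sigma)\le\bar c<\infty$.

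(ii) $Y\perp\!\!\!\perp X\mid X_A$, where $q=|A|\ge1$ is fixed and is at most a known constant $\bar q$.

(iii) $\log p/\log n\to\infty$.

(iv) $\lambda_{\min}(\Sigma)$ is bounded away from zero, and $\max_jEX_j^4$ is bounded.

(v) (Linearity.) There is a matrix $B$ of full column rank, with zero rows outside $A$, such that $Y\perp\!\!\!\perp X\mid B^\top X$ and $E(X\mid B^\top X)$ is linear in $B^\top X$.

(vi) (Coverage.) The functions $f_1,\dots,f_h$ are fixed, $Ef_k(Y)^4$ is bounded, and no row of $\Sigma_A^{-1}E\{X_Af(Y)^\top\}$ is zero.

## Appendix B: Proofs

Probability measures carry the weak topology. We use two standard results.

* On a Polish space, $\mathrm{KL}(\cdot\|\cdot)$ is jointly lower semicontinuous (Dupuis and Ellis (1997, Lemma 1.4.3)).
* If $F(a,b)$ is continuous, concave in $a$ on a compact convex set, and convex in $b$ on a convex set, then $\max_a\inf_bF=\inf_b\max_aF$ (Sion (1958)).

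Choosing between two $\eta$-decoys by an independent coin gives an $\eta$-decoy. The joint laws of $(Y,X_A,\nu)$ therefore form a convex set.

**Proof of Lemma 1.** The mean measures $E\nu_k$ have bounded second moments, so the random measures $\nu_k$ are tight. Pass to a subsequence that converges in law. The second moment bound passes to the limit by lower semicontinuity.

Let $\tau_t$ be truncation to $[-t,t]$. Since $|x-\tau_t(x)|\le x^2/t$,
$$E\Big|\int\tau_t(x_j)\,d\nu_k\Big|\le\eta_k^{1/2}+1/t.$$
Hence $E|\int x_j\,d\nu|\le2/t$ for every $t$, and $\nu$ has mean zero.

For bounded continuous $a$ and $b$, put $\bar a(X_A)=E\{a(Y)\mid X_A\}$. Then
$$E\big[\{a(Y)-\bar a(X_A)\}\,b(X_A,\nu_k)\big]=0.$$
The law of $X_A$ is fixed, so we may approximate $\bar a$ in $L^1$ by bounded continuous functions and pass to the limit. This gives $Y\perp\!\!\!\perp\nu\mid X_A$.

Finally, let $U^*$ be drawn from $\nu$ given all other variables. The objective in (2.1) equals
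$$\mathrm{KL}\{\mathcal L(X_S,X_T,\nu)\,\|\,\mathcal L(U^*,X_T,\nu)\}. \tag{B.1}$$
The second law is a weakly continuous function of the first, so (B.1) is lower semicontinuous in the first. The limit of a minimizing sequence therefore attains the infimum. ∎

**Proof of Lemma 3(a).** Write $U=X_S$ and $W=X_T$. At level $m$, let $\rho$ range over the laws of $([U],[W],c_\nu)$ generated by $(1/m)$-decoys. Put
$$v_m=\inf_\rho E_\rho\log\frac{\rho(u\mid w,c)}{c(u)}.$$

We claim that $\liminf v_m\ge G(S\mid T)$. Take $\nu_m$ within $1/m$ of the infimum, and let $\tilde\nu_m$ be its profile normalized to mass one. By convexity of the divergence and the bound on the mass of a profile,
$$v_m+2/m\ge E\,\mathrm{KL}\{\mathcal L([U]\mid[W],\tilde\nu_m)\,\|\,\tilde\nu_m\}.$$
The Prokhorov distance between $\tilde\nu_m$ and $\nu_m$ tends to zero in probability, because $E\nu_m\{\|x\|_\infty>m\}\le s/m^2$. By Lemma 1, every subsequence has a further subsequence along which $([U],[W],\tilde\nu_m)$ converges in law to $(U,W,\nu)$, with $\nu$ a decoy. Lower semicontinuity of (B.1) proves the claim.

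Choose $m$ and $\epsilon>0$ with $v_m+\log(1-\epsilon)\ge\gamma$. Let $Q(u\mid w,c)$ range over the kernels with all entries at least $\epsilon/K$. The payoff $E_\rho\log\{Q(u\mid w,c)/c(u)\}$ is concave in $Q$ and linear in $\rho$. For each $\rho$, the kernel $(1-\epsilon)\rho(u\mid w,c)+\epsilon/K$ has payoff at least $\gamma$. By the minimax theorem, a single $Q$ has payoff at least $\gamma$ for all $\rho$.

Put $g=\log(Q/c)$. The profile dominates the rounded measure, so $\int e^g\,d\nu\le1$. Hence $\Lambda_g\ge g$, and the assertion holds with $\eta=1/m$. ∎

**Proof of Lemma 3(b).** Write $U=X_S$ and $V=X_{A\setminus S}$. Let $E_0$ denote expectation when $Y\sim P_0$ is independent of $(X_A,\nu)$. For a function $a(u,V,Y)$, possibly depending on $\nu$, put
$$a^\circ=a(U,V,Y)-\int a(u,V,Y)\,d\nu(u),$$
and let $\mathrm{var}_\nu a$ be its variance in $u$ under $\nu$.

At level $m$, let $\varphi_m=E_0(\psi\mid[X_A],[Y])$, set to zero on null cells. Then $|\varphi_m|\le\sup|\psi|$ and $\int\varphi_m(x,y)\,dP_0(y)=0$ for every $x$. Approximation by continuous functions shows that $\varphi_m\to\psi$ in $L^2$. For a $(1/m)$-decoy, define
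$$F(\nu)=E_0\big(\psi\varphi_m^\circ-\tfrac12\mathrm{var}_\nu\varphi_m\big),\qquad\Delta(\nu)=\mathcal L([U],[V],c_\nu)-\mathcal L([U^*],[V],c_\nu),$$
where $U^*$ is drawn from $\nu$. The closure $\mathcal C_m$ of the set of pairs $(F,\Delta)$ is compact, convex and finite-dimensional. Let $v_m=\min\{F:(F,0)\in\mathcal C_m\}$, with $v_m=\infty$ if there is no such pair.

*Step 1: $\liminf v_m\ge J(S)/2$.* Work along a subsequence on which $v_m$ has a finite limit. Choose $(1/m)$-decoys $\nu_m$ with $F(\nu_m)\le v_m+1/m$ and $\|\Delta(\nu_m)\|_1\le1/m$. By Lemma 1, we may assume that $(X_A,\nu_m)$ converges in law to $(X_A,\nu)$, with $\nu$ a decoy. The normalized profiles have the same limit, as in part (a). The bound on $\Delta$ therefore shows that $(U,V,\nu)$ and $(U^*,V,\nu)$ have the same law. Thus $\mathcal L(U\mid V,\nu)=\nu$, and $Z=\nu$ is admissible in (2.4).

Take a Lipschitz function $\chi$ with compact support such that $|\chi|\le\sup|\psi|$ and $E_0(\chi-\psi)^2\le\epsilon^2$. Rounding its arguments changes $\chi$ by $o(1)$ uniformly. Under $E_0$, the laws of $([U^*],[V],[Y])$ and $([U],[V],[Y])$ differ by at most $1/m$ in $\ell^1$. Hence
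$$\limsup_m\,E_0\int(\varphi_m-\chi)^2(u,V,Y)\,d\nu_m(u)\le\epsilon^2.$$
Replacing both $\psi$ and $\varphi_m$ by $\chi$ therefore changes $F(\nu_m)$ by $O(\epsilon)+o(1)$. After this replacement, weak convergence gives the limit
$$E_0\big(\chi\chi^\circ-\tfrac12\mathrm{var}_\nu\chi\big)=\tfrac12E_0\mathrm{Var}(\chi\mid V,Y,\nu)\ge\tfrac12J(S)-O(\epsilon).$$
Letting $\epsilon\to0$ completes this step.

*Step 2: the table.* Fix $m$ and $\gamma'$ with $\gamma<\gamma'<v_m$. By compactness, $F+t\|\Delta\|_1\ge\gamma'$ on $\mathcal C_m$ for some finite $t$. The minimax theorem gives a function $k([u],[v],c)$ with $\|k\|\le t$ such that
$$F(\nu)+E_0k^\circ=F(\nu)+\langle k,\Delta(\nu)\rangle\ge\gamma'$$
for every $(1/m)$-decoy. Put $g_n=\theta\varphi_m+\theta^2k$. Uniformly in all arguments,
$$\Lambda_{g_n}=\theta\varphi_m^\circ+\theta^2k^\circ-\tfrac12\theta^2\mathrm{var}_\nu\varphi_m+O(\theta^3).$$
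Since $E_0\varphi_m^\circ=0$ and $Y\perp\!\!\!\perp\nu\mid X_A$,
$$E\Lambda_{g_n}=E_0\{(1+\theta\psi)\Lambda_{g_n}\}=\theta^2\{F(\nu)+E_0k^\circ\}+O(\theta^3)\ge\gamma\theta^2$$
for all large $n$. ∎

**Proof of Theorem 3.** Choose $S$ attaining the maximum, and write $U=X_S$, $V=X_{A\setminus S}$ and $W=(Y,V)$.

*The construction.* Suppose that we have $Z$ with $Y\perp\!\!\!\perp Z\mid X_A$, and a mean-zero probability measure $\nu'$ determined by $(V,Z)$, such that $\Omega=E\int xx^\top d\nu'$ has unit diagonal. Given $(Y,X_A,Z)$, draw $N=\lfloor(p-q)/s\rfloor$ vectors independently from $\nu'$. Fill any remaining positions with independent standard normal variables.

Then $Y\perp\!\!\!\perp X\mid X_A$, and every irrelevant predictor has conditional mean zero given $X_A$. The matrix $\Sigma$ is block diagonal, with diagonal blocks $\Sigma_A$, copies of $\Omega$, and ones. Thus Conditions (i) and (ii) hold with $\bar c=q$, and Conditions (v) and (vi) are inherited from $(Y,X_A)$. So is Condition (iv), provided $\Omega$ is nonsingular and $E\nu'$ has finite fourth moments.

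Arrange $U$ and the $N$ draws in $N+1$ slots. Let $P_l$ be the law of the $n$ rows, with $Z$ included, when $U$ is in slot $l$. Let $Q$ be the law when all slots hold draws from $\nu'$. Let $\mathcal R_l=dP_l/dQ$. This is the product over rows of the density of $\mathcal L(U\mid W,Z)$ with respect to $\nu'$, evaluated at slot $l$. For every $t>0$,
$$P_l(\text{slot }l\subseteq L)\le P_l(\mathcal R_l>t)+t\,Q(\text{slot }l\subseteq L).$$
If $|L|\le\ell$, averaging over $l$ gives
$$\min_lP_l(A\subseteq L)\le P_1(\mathcal R_1>t)+\frac{t\ell}{N+1}. \tag{B.2}$$
Since $\ell=p^{o(1)}$, it suffices to arrange that $P_1\{\log\mathcal R_1>(1-\delta)\log p\}\to0$ for some $\delta>0$.

*Weak signal.* Take an admissible $Z$ whose value $J_Z$ in (2.4) is close to $J(S)$, and put $\nu'=\mathcal L(U\mid V,Z)$. Then $E\nu'=\mathcal L(U)$, so the requirements on $\nu'$ hold. The density for one row is $(1+\theta\psi)/(1+\theta\bar\psi)$, where $\bar\psi=\int\psi(u,V,Y)\,d\nu'(u)$. Its logarithm has mean $\theta^2J_Z/2+O(\theta^3)$ and variance $O(\theta^2)$. Since $n\theta^2=O(\log p)$,
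$$\log\mathcal R_1=n\theta^2J_Z/2+o_p(\log p).$$
The required bound follows when $J_Z$ is close enough to $J(S)$.

*Fixed signal.* Let $\nu$ attain $G(S)$, and take $Z=\nu$. We modify $\nu$ to meet the moment requirements. Fix $\epsilon\in(0,1/4)$, and use the following notation:

* $\mu=\mathcal L(U\mid\nu)$, and $\mu^-$ is its reflection through the origin;
* $\nu^a$ is $\nu$ with its mass outside the ball $\{|x|\le a\}$ moved to the origin;
* $z=\int_{|x|>a}x\,d\nu$.

The mean of $\nu^a$ is $-z$, so $|z|\le a$. Also $E|z|^2\le E\int_{|x|>a}|x|^2d\nu\le\epsilon^2$ for large $a$. Put
$$\nu'=(1-4\epsilon)\nu^a+\epsilon\,\delta_{(1-4\epsilon)z/\epsilon}+\epsilon\mu+\epsilon\mu^-+\epsilon N(0,H),$$
where $H$ is a nonrandom diagonal matrix. This measure has mean zero. Its first four terms contribute at most $1-\epsilon$ to each diagonal entry of $\Omega$, so we can choose $H\succeq I$ to make these entries one. Then $\Omega\succeq\epsilon I$, and $E\nu'$ has finite fourth moments if $U$ does.

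By the chain rule,
$$G(S)=I(U;W\mid\nu)+E\,\mathrm{KL}(\mu\|\nu),$$
and both terms are finite by (2.2). We have $d\mu/d\nu'\le(1-4\epsilon)^{-1}d\mu/d\nu$ inside the ball, and $d\mu/d\nu'\le1/\epsilon$ everywhere. Dominated convergence gives
$$\limsup_{a\to\infty}E\,\mathrm{KL}(\mu\|\nu')\le E\,\mathrm{KL}(\mu\|\nu)-\log(1-4\epsilon).$$
Hence, for any $\zeta>0$, we can choose $\epsilon$ and $a$ so that
$$G'=E\,\mathrm{KL}\{\mathcal L(U\mid W,\nu)\,\|\,\nu'\}\le G(S)+\zeta.$$
The law of large numbers gives $\log\mathcal R_1=nG'+o_p(n)$. Since $n=O(\log p)$, the required bound follows for small $\zeta$. ∎
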